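# Orthogonality Error as a Smoother: Sharp Mesh-Independent Rates for an Asymptotically Orthogonal Eigenpair Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictor–corrector iteration of Wang and Zhou computes several eigenpairs without orthogonalization, and its iterates become orthonormal only in the limit. We ask whether it is better to start it from nonorthonormal data. We show that it is, because the orthogonality error supplies the high-frequency damping that the predictor lacks. For an unbounded operator, orthonormal data can converge arbitrarily slowly, whatever the time steps. Slightly shortening the same data gives convergence rates that are independent of the mesh. The worst-case error after $n$ steps is $\exp(-(1+o(1))\log^2n/(2\log(1+2\tau|\lambda_1|)))$ for a constant step $\tau$, $\exp(-\Theta(n^{1/\sqrt2}))$ for the best infinite step sequence, and $\exp(-(\pi^2/2+o(1))\,n/\log n)$ for the best steps chosen with $n$ known. The upper bounds use explicit steps, and the lower bounds for variable steps cover adaptive choices. Renewing the orthogonality error by a scalar rescaling gives mesh-independent linear convergence.

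## 1. Introduction

Electronic structure and vibration problems call for many orthonormal eigenfunctions of a self-adjoint differential operator. The matrices that represent such an operator have norms that grow without bound as the mesh is refined. It therefore matters whether the convergence rate of an eigensolver survives refinement.

Gradient flows lead to eigensolvers that avoid orthogonalization. Dai, Wang and Zhou [4] discretized a flow on the Stiefel manifold by the midpoint rule, which conserves the Gram matrix. Wang and Zhou [11] studied the quasi-Grassmannian flow, an operator version of Oja's flow [14] that attracts nonorthonormal data to the Stiefel manifold. In [12] they discretized it by a midpoint predictor followed by an implicit corrector. They proved local convergence to the target eigenspace, with a rate for the orthogonality error only. Their analysis restricts the time step by the norm of the discrete operator, and it requires the operator to be negative on every eigenvector present in the initial data. Mesh-independent linear convergence has been obtained for different iterations, built on the inverse operator, by Chu et al. [3] and by Wang and Zhou [13].

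In these works, as in landing methods for orthogonality constraints [1], the orthogonality error is a price paid for avoiding orthogonalization. We ask the opposite question: *does the iteration of [12] converge faster because its iterates are not orthonormal, and by how much?*

The question comes from the form of the corrector. On a spectral component of frequency $\lambda$, the predictor acts like a Crank–Nicolson step, which has almost no damping when $\lambda$ is large. The corrector acts like a backward Euler step whose length is the matrix $\tau_n(I_N-\langle U_{n+1},U_{n+1}\rangle)$. It damps high frequencies strongly, but it uses up the orthogonality error in doing so, and the lengths of these steps have a finite sum. The best rates come from balancing the two effects.

We work with initial data below the second critical energy level and with steps up to $1/(2|\lambda_1|)$, where $\lambda_1<0$ is the lowest eigenvalue. Our contributions are the following.

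- **Orthonormal data admit no uniform rate.** This holds for every choice of steps (Theorem 4.2). The remaining results concern data with $\langle U_0,U_0\rangle<I_N$.
- **A constant step gives a superalgebraic rate.** The error is at most $\exp(-(1+o(1))\log^2n/(2\beta_1))$, where $\beta_1=\log(1+2\tau|\lambda_1|)$. The constant is sharp (Theorem 4.3).
- **The best infinite step sequence gives the exponent $1/\sqrt2$.** An explicit sequence gives error $C\exp(-cn^{1/\sqrt2})$. For rough data, no sequence has a larger exponent (Theorem 4.4).
- **A known tolerance $\epsilon$ costs $(2/\pi^2+o(1))\log\frac1\epsilon\log\log\frac1\epsilon$ steps.** The constant is sharp, so no choice of steps gives mesh-independent linear convergence (Theorem 4.5). Rescaling the iterates removes this obstruction (Proposition 4.7).

Several ingredients are classical. Luskin and Rannacher [5] and Rannacher [8] restored the smoothing property of the Crank–Nicolson scheme by inserting backward Euler steps. Algebraic decay of that scheme for smooth data is studied in [10]. Geometrically spaced Cayley factors, and the constant $\pi^2$ attached to them, come from alternating direction methods and rational approximation [2, 6, 7]. Lower bounds for step sequences that do not know the stopping time have been studied for gradient descent [9]. The feature particular to the present problem is that the smoothing is generated by the constraint violation, so convergence itself switches it off.

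Section 2 fixes the setting. Section 3 represents the iteration as a spectral filter and bounds the filter from both sides. Section 4 proves the rates, Section 5 applies them to the three model operators of [12], and Section 6 lists what remains open. Three auxiliary lemmas are proved in Appendix A.

## 2. Problem setting

We treat differential operators and their discretizations together. Let $H$ be a self-adjoint operator on a real separable Hilbert space $X$ of finite or infinite dimension. Suppose that $H$ has orthonormal eigenvectors $V_*=(v_1,\dots,v_N)$ with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Suppose also that numbers $a>0$, $\sigma>0$ and $\mu\le0$ satisfy

$$-a\le\lambda_1,\qquad \lambda_N\le\mu-2\sigma,\qquad H\ge\mu\ \text{ on }\{v_1,\dots,v_N\}^\perp. \tag{2.1}$$

If $\lambda_N<\lambda_{N+1}$, this holds after a shift, with $a=|\lambda_1|$ and $\mu=\min\{\lambda_{N+1},0\}$. By the min–max principle, the same $a$ and $\mu$ and any smaller $\sigma$ serve for all sufficiently fine conforming Galerkin discretizations. Note that $2\sigma\le a+\mu\le a$.

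Let $X_1$ be the form domain of $H$, with the norm $\|u\|_1^2=(u,Hu)+2a\|u\|^2$. For $U,V\in X^N$ we write $\langle U,V\rangle=((u_i,v_j))_{i,j=1}^N$. The squared norm of $U$ is the sum of the squared norms of its columns. The energy and the error are

$$E(U)=\tfrac12\operatorname{tr}\langle U,HU\rangle,\qquad \operatorname{err}(U)=\min_{O^\top O=I_N}\|U-V_*O\|_1 .$$

Initial data are taken from the sets

$$\begin{aligned}
\mathcal S&=\{U\in X_1^N:\ \langle U,U\rangle\le I_N,\ \ 2E(U)\le\lambda_1+\dots+\lambda_{N-1}+\mu-\sigma\},\\
\mathcal S_d&=\{U\in\mathcal S:\ \langle U,U\rangle\le(1-d)I_N\},\qquad d>0 .
\end{aligned}$$

The set $\mathcal S$ contains every $U$ with $\langle U,U\rangle\le I_N$ and $2E(U)\le 2E(V_*)+\sigma$. If $U\in\mathcal S$ and $\vartheta<1$ is close to $1$, then $\vartheta U\in\mathcal S_{1-\vartheta^2}$ once $\sigma$ is halved. Passing from $\mathcal S$ to $\mathcal S_d$ therefore does not require a change of the initial subspace.

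By the spectral theorem we may assume that $X=L^2(\Xi)$ and that $H$ is multiplication by a function $\lambda(\xi)\ge-a$. An element $U\in X^N$ is then a function whose values are row vectors $U(\xi)\in\mathbb R^{1\times N}$. For discrete spectrum, these rows are the coefficients of $U$ in an eigenbasis.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $U^\perp$ | $\mathbf 1_{[\mu,\infty)}(H)U$, the part of $U$ orthogonal to $V_*$ |
| $D(U)$ | the orthogonality error $I_N-\langle U,U\rangle$ |
| $D_n$, $d_n$ | $D(U_n)$ and its smallest eigenvalue |
| $\operatorname{err}_n$, $t_n$ | $\operatorname{err}(U_n)$ and $\tau_0+\dots+\tau_{n-1}$ |
| $g$ | $\sigma/a$ |
| $\bar\tau$ | the largest allowed step, a fixed number in $(0,1/(2a)]$ |

In upper bounds for the error, the constants $c,C>0$ and the meaning of "large" depend only on $N,a,\sigma,\bar\tau,d$. In particular, they do not depend on $\dim X$ or $\|H\|$. This is what we mean by *mesh-independent*. In lower bounds they may also depend on $H$ and $U_0$.

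## 3. The iteration as a spectral filter

### 3.1. Iterative scheme

For steps $0<\tau_n\le\bar\tau$, the scheme of [12] reads

$$\begin{aligned}
\hat U_{n+1}&=U_n-\tau_n(HW_nG_n-W_nM_n),\\
U_{n+1}&=\hat U_{n+1}-\tau_nHU_{n+1}D_{n+1},
\end{aligned}\tag{3.1}$$

where

$$W_n=\tfrac12(U_n+\hat U_{n+1}),\qquad G_n=\langle W_n,W_n\rangle,\qquad M_n=\langle W_n,HW_n\rangle .$$

The unknowns lie in $X_1^N$, and the equations hold almost everywhere on $\Xi$. A *trajectory* is a sequence of solutions with $U_0\in\mathcal S$ and $D_n\ge0$ for all $n$.

The next two lemmas show that trajectories exist and stay in $\mathcal S$. Both are proved in Appendix A.

**Lemma 3.1.** *If $U\in X_1^N$ and $\langle U,U\rangle\le I_N$, then $E(U)\ge E(V_*)$ and*

$$\max\{\|U^\perp\|_1,\ c|D(U)|\}\le\operatorname{err}(U)\le C\big(\|U^\perp\|_1+|D(U)|\big). \tag{3.2}$$

*If $U\in\mathcal S$, then $\|U\|_1^2\le2Na$, $\langle U,U\rangle\ge gI_N$, and*

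$$\langle U,HU\rangle\le\big(\lambda_N+2E(U)-2E(V_*)\big)I_N\le(\mu-\sigma)I_N. \tag{3.3}$$

**Lemma 3.2.** *If $U_n\in\mathcal S$, then (3.1) has a solution with $D_{n+1}\ge0$. For every such solution, $W_n,\hat U_{n+1},U_{n+1}\in\mathcal S$ and*

$$D(\hat U_{n+1})=D_n,\qquad E(U_{n+1})\le E(\hat U_{n+1})\le E(U_n),\qquad G_n\ge\big(1-|D_n|-\tfrac14a\tau_n\big)I_N .$$

*The solution is unique if $\tau_n<g/(32N^2a)$.*

We do not use uniqueness. Unless stated otherwise, our estimates hold for every trajectory.

### 3.2. Two-sided decay of the orthogonality error

As in [12], we test the corrector on eigenvectors of the new Gram matrix. We need a lower bound for the orthogonality error as well as an upper bound.

**Lemma 3.3.** *Let $\nu_n=|\lambda_N|-2(E(U_n)-E(V_*))$. Then $\nu_n\ge\sigma$ and*

$$d_{n+1}\ge\frac{d_n}{1+2a\tau_n},\qquad |D_{n+1}|\le\frac{|D_n|}{1+2\nu_n\tau_n}. \tag{3.4}$$

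*Consequently,*

$$d_n\ge d_0e^{-2at_n},\qquad |D_n|\le e^{-\sigma t_n},\qquad \sum_{n\ge0}\tau_n|D_{n+1}|\le\frac1{2\sigma}. \tag{3.5}$$

*Proof.* Let $x$ be a unit eigenvector of $D_{n+1}$ with eigenvalue $\delta\in[0,1]$. Put $y=U_{n+1}x$ and $\hat u=\hat U_{n+1}x$. Then

$$\hat u=(1+\tau_n\delta\lambda)y,\qquad \|y\|^2=1-\delta,\qquad \|\hat u\|^2=1-x^\top D_nx .$$

Since $(1+\tau_n\delta\lambda)^2\ge1-2a\tau_n\delta$, we have $\|\hat u\|^2\ge1-\delta-2a\tau_n\delta$. Hence $x^\top D_nx\le(1+2a\tau_n)\delta$.

By (3.3) and Lemma 3.2, $\nu_n\ge\sigma$ and $(\hat u,H\hat u)\le-\nu_n$. The inequality $(1+w)^{-2}\ge1-2w$ for $w>-1$ gives

$$\|y\|^2\ge\|\hat u\|^2-2\tau_n\delta\,(\hat u,H\hat u)\ge\|\hat u\|^2+2\nu_n\tau_n\delta .$$

Hence $x^\top D_nx\ge(1+2\nu_n\tau_n)\delta$, and (3.4) follows.

The first two bounds in (3.5) follow from $e^{w/2}\le1+w\le e^w$ on $[0,1]$. For the third, sum the inequalities $2\sigma\tau_n|D_{n+1}|\le|D_n|-|D_{n+1}|$. ∎

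### 3.3. Damping of spectral components

Define the symmetric matrices

$$K_j(\lambda)=\tfrac{\tau_j}2(\lambda G_j-M_j),\qquad \Gamma_j(\lambda)=(I_N-K_j(\lambda))(I_N+K_j(\lambda))^{-1}.$$

For $\lambda\ge-a$, both $I_N+K_j(\lambda)$ and $I_N+\tau_j\lambda D_{j+1}$ are at least $\frac12I_N$. The predictor equation says that $\hat U_{j+1}-U_j=-(U_j+\hat U_{j+1})K_j$ pointwise. Therefore

$$U_n(\xi)=U_0(\xi)\,T_n(\lambda(\xi)),\qquad T_n(\lambda)=\prod_{j=0}^{n-1}\Gamma_j(\lambda)\,(I_N+\tau_j\lambda D_{j+1})^{-1}, \tag{3.6}$$

with the factors ordered from left to right. They depend on the trajectory and need not commute.

For $\kappa>0$ we have $|1-\kappa|/(1+\kappa)=e^{-\psi(\log\kappa)}$, where

$$\psi(s)=\log\coth\frac{|s|}2=2\sum_{k=1,3,5,\dots}\frac{e^{-k|s|}}k .$$

The function $\psi$ is even and decreases with $|s|$. The series shows that

$$\psi(s)\ge2e^{-|s|},\qquad \int_{\mathbb R}\psi(s)\,ds=\frac{\pi^2}2. \tag{3.7}$$

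With $\lambda_+=\max\{\lambda,0\}$, set

$$P_n(\lambda)=-\sum_{j<n}\log|\Gamma_j(\lambda)|,$$

$$Q_n(\lambda)=\sum_{j<n}\log(1+\tau_j\lambda_+d_{j+1}),\qquad R_n(\lambda)=\sum_{j<n}\log(1+\tau_j\lambda_+|D_{j+1}|).$$

Thus $P_n$ measures the damping by the predictors. The functions $Q_n$ and $R_n$ bound the damping by the correctors from below and from above.

**Theorem 3.4.** *Every trajectory has the following properties.*

(i) *Let $\lambda\ge\mu$ and $z=\lambda+a\ge2\sigma$. The eigenvalues of $K_j(\lambda)$ lie in $[g\tau_jz/2,\ \tau_jz/2]$, and*

$$-\log|\Gamma_j(\lambda)|\ge\min\{g\tau_jz,\ 4/(\tau_jz)\}. \tag{3.8}$$

(ii) *The error satisfies*

$$\operatorname{err}_n\le C\Big(e^{-\sigma t_n}+\sup_{\lambda\ge\mu}e^{-P_n(\lambda)-Q_n(\lambda)}\Big). \tag{3.9}$$

(iii) *There are real numbers $s_1,\dots,s_{Nn}$ with the following property. Put $\Psi_n(s)=\sum_{i=1}^{Nn}\psi(s-s_i)$. For $\lambda>0$, $s=\log(\lambda+a)$ and every row vector $x$,*

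$$|xT_n(\lambda)|\ge e^{-\Psi_n(s)-R_n(\lambda)}|x|,\qquad |\det T_n(\lambda)|^{1/N}\ge e^{-\Psi_n(s)/N-R_n(\lambda)}. \tag{3.10}$$

*Proof.* (i) Since $W_j\in\mathcal S$, we have $gI_N\le G_j\le I_N$ and $-aG_j\le M_j\le(\mu-\sigma)I_N$. Using $\mu\le0$, we obtain

$$zI_N\ge\lambda G_j-M_j\ge(\lambda-\mu)G_j+\mu(G_j-I_N)+\sigma I_N\ge gzI_N .$$

Now (3.8) follows from (3.7).

(ii) For $\lambda\ge0$ we have $|T_n(\lambda)|\le e^{-P_n(\lambda)-Q_n(\lambda)}$. For $\mu\le\lambda<0$, the $j$th corrector factor has norm at most $\exp(2a\tau_j|D_{j+1}|)$. By (3.5), the product of these norms is at most $e^{a/\sigma}$. Combine these bounds with (3.2), (3.5), (3.6) and $\|U_0\|_1^2\le2Na$.

(iii) The matrix

$$z^{-1}K_j=\tfrac{\tau_j}2\big(G_j-z^{-1}(M_j+aG_j)\big)$$

is nondecreasing in $z$. Let $f(s)$ be the logarithm of the $k$th eigenvalue of $K_j$ at $z=e^s\ge a$. Then $f$ is continuous and $f(s)-s$ is nondecreasing. With $s_*=\inf\{s\ge\log a:f(s)\ge0\}$, it follows that $|f(s)|\ge|s-s_*|$. Hence $\psi(f(s))\le\psi(s-s_*)$.

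Taking one point $s_*$ for each pair $(j,k)$ gives $\prod_{j<n}|\det\Gamma_j|\ge e^{-\Psi_n(s)}$. The singular values of $\Gamma_j$ are at most $1$, so the smallest is at least $|\det\Gamma_j|$. The singular values of the corrector factor are at least $(1+\tau_j\lambda|D_{j+1}|)^{-1}$. Both bounds in (3.10) follow. ∎

## 4. Convergence rates

Lower bounds need initial data that contain high frequencies. For $\rho>0$, we call $U_0$ *$\rho$-rough* if there are $p>0$ and $\Lambda_0\ge1$ such that

$$\big\|\mathbf 1_{[\lambda,\,\lambda+\lambda^{1-\rho}]}(H)U_0\big\|_1\ge\lambda^{-p}\qquad\text{for all }\lambda\ge\Lambda_0. \tag{4.1}$$

We call it *rough* if this holds for some $\rho>0$. Since $p$ is arbitrary, rough data may have any finite degree of smoothness. The following lemma is proved in Appendix A.

**Lemma 4.1.** *Let $U_0\in\mathcal S$ be $\rho$-rough.*

(i) *If all steps equal $\bar\tau$, then $\operatorname{err}_n\ge cn^{-p}e^{-R_n(2n)}$ for large $n$.*

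(ii) *Let the steps be arbitrary. Let $0<\theta<1$, $\Lambda_0\le\Lambda_1<\Lambda_2$ and $L=\log\frac{\Lambda_2+a}{\Lambda_1+a}$. If $2Nn\Lambda_1^{-\rho}\le\theta^2L$, then*

$$-\log\operatorname{err}_n\le\frac{\pi^2Nn}{2(1-\theta)^2L}+R_n(2\Lambda_2)+p\log\Lambda_2. \tag{4.2}$$

### 4.1. Orthonormal initial data

If $D_0=0$, then $D_n=0$ for all $n$ by (3.4). In this case $R_n=0$, and (3.1) is the midpoint scheme of [4].

**Theorem 4.2.** *Suppose that $H$ is unbounded.*

(i) *For every positive sequence $\epsilon_n\to0$ there is an orthonormal $U_0\in\mathcal S$ such that $\operatorname{err}_n\ge\epsilon_n$ for all large $n$, whatever the steps.*

(ii) *If $U_0\in\mathcal S$ is orthonormal and rough, then $\operatorname{err}_n\ge e^{-C\sqrt n}$ for all large $n$, whatever the steps. For a constant step, $\operatorname{err}_n\ge cn^{-p}$ for all large $n$.*

*Proof.* (i) Choose unit intervals $J_k\subset(\log a,\infty)$ with $\operatorname{dist}(J_k,J_l)\ge k+l$ for $k\ne l$. Since $H$ is unbounded, this can be done so that each set $\{\log(\lambda+a)\in J_k\}$ supports a vector $f_k$ with $\|f_k\|_1=1$.

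Every null sequence has a convex null majorant. Taking differences, we find a nonincreasing summable sequence $b_k>0$ with $\sum_{k\ge(N+1)n}b_k\ge\epsilon_n$. Put $f=\sum_k\sqrt{b_k}f_k$ and

$$U_0=\big(\sqrt{1-\eta^2\|f\|^2}\,v_1+\eta f,\ v_2,\dots,v_N\big).$$

This is orthonormal, and it lies in $\mathcal S$ for small $\eta>0$.

Each point $s_i$ in Theorem 3.4(iii) is at distance less than $k$ from $J_k$ for at most one $k$. So for large $n$ and all but $Nn$ of the indices $k\ge n$, we have $\Psi_n\le Nn\psi(n)\le1$ on $J_k$. By (3.10), for large $n$,

$$\operatorname{err}_n^2\ge e^{-2}\eta^2\sum_{k\ge(N+1)n}b_k\ge e^{-2}\eta^2\epsilon_n\ge\epsilon_n^2 .$$

(ii) Apply (4.2) with $\theta=\frac12$, $\Lambda_1=e^{\sqrt n}$ and $\Lambda_2=e^{2\sqrt n}$. For a constant step, use Lemma 4.1(i). ∎

### 4.2. A constant time step

Shortening the initial columns turns the algebraic lower bound of Theorem 4.2 into superalgebraic convergence. No smoothness beyond finite energy is needed.

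**Theorem 4.3.** *Let $\tau_n=\bar\tau$ and $U_0\in\mathcal S_d$. Put $\beta=\log(1+2a\bar\tau)$ and $\beta_i=\log(1+2|\lambda_i|\bar\tau)$. For large $n$,*

$$\operatorname{err}_n\le\exp\Big(-\frac{\log^2n}{2\beta}+C\log n\,\log\log n\Big). \tag{4.3}$$

*If $U_0$ is rough, then*

$$\frac1{2\beta_1}\le\liminf_{n\to\infty}\frac{-\log\operatorname{err}_n}{\log^2n}\le\limsup_{n\to\infty}\frac{-\log\operatorname{err}_n}{\log^2n}\le\frac1{2\beta_N}. \tag{4.4}$$

*If $X_1$ contains a rough vector, then each number $1/(2\beta_i)$, $1\le i\le N$, is the limit in (4.4) for some trajectory with $D_0>0$.*

*Proof.* Let $\Lambda=n/\log^3n$. For $\mu\le\lambda\le\Lambda$, (3.8) gives $P_n(\lambda)\ge c\log^3n$. For $\lambda\ge\Lambda$, put $x=\log(\bar\tau d\Lambda)$. Since $d_j\ge de^{-j\beta}$, for large $n$ we have

$$Q_n(\lambda)\ge\sum_{j=1}^n(x-j\beta)_+\ge\frac{(x-\beta)^2}{2\beta}.$$

As $x=\log n-3\log\log n+O(1)$, (3.9) proves (4.3). The norms $\|\cdot\|_1$ for different $a$ are equivalent, so we may take $a=|\lambda_1|$. This gives the first inequality in (4.4).

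Next, $E(U_j)-E(V_*)\le C\operatorname{err}_j$, which is summable by (4.3). Thus $\sum_j(|\lambda_N|-\nu_j)<\infty$, and (3.4) gives $|D_j|\le Ce^{-j\beta_N}$. Consequently,

$$R_n(2n)\le\sum_{j\ge1}\log\big(1+Cne^{-j\beta_N}\big)\le\frac{\log^2n}{2\beta_N}+C\log n .$$

Lemma 4.1(i) now gives the last inequality in (4.4).

For the final assertion, start from $\vartheta V_*$ with $\vartheta<1$ close to $1$, and add a small rough vector $f\perp V_*$ to column $i$. The result lies in $\mathcal S$ and has $D_0>0$. Its columns lie in the mutually orthogonal reducing subspaces $\mathbb Rv_k$, $k\ne i$, and $\mathbb Rv_i\oplus V_*^\perp$. By (3.3), each column is admissible for the problem with $N=1$ on its own subspace.

Run these $N$ scalar problems separately. Together they form a trajectory of (3.1), with diagonal $G_n$, $M_n$ and $D_n$. The columns $k\ne i$ converge exponentially by (3.2) and (3.5). For column $i$, both ends of (4.4) equal $1/(2\beta_i)$. The claim follows from (3.2). ∎

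### 4.3. One step sequence for all tolerances

Small steps let the predictor damp higher frequencies, and they consume little of the orthogonality error. We group the steps into sweeps $k=1,2,\dots$, where sweep $k$ consists of

$$\bar\tau,\ \frac{\bar\tau}2,\ \frac{\bar\tau}4,\ \dots,\ \frac{\bar\tau}{2^{\ell_k}},\qquad \ell_k=\big\lceil k^{\sqrt2-1}\big\rceil. \tag{4.5}$$

**Theorem 4.4.**

(i) *If $U_0\in\mathcal S_d$, the steps (4.5) give $\operatorname{err}_n\le C\exp(-cn^{1/\sqrt2})$ for all $n$.*

(ii) *If $U_0\in\mathcal S$ is rough, then every trajectory, whatever its steps, satisfies $\operatorname{err}_n\ge\exp(-35Nn^{1/\sqrt2})$ for infinitely many $n$.*

*Proof.* (i) Put $b=\sqrt2-1$, so that $b(2+b)=1$. Let $m$ be the number of sweeps completed in the first $n$ steps. We may assume that $m$ is large. Then $m\ge cn^{1/\sqrt2}$ and $t_n\ge m\bar\tau$. By (3.9), it suffices to prove that $P_n+Q_n\ge cm$ on $[\mu,\infty)$. Let $\ell=\ell_{\lceil m/2\rceil}$ and $z=\lambda+a$.

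Suppose first that $\bar\tau z\le2^\ell$. Each of the sweeps $\lceil m/2\rceil,\dots,m$ contains a step with $2\sigma\bar\tau\le\tau_jz\le1$, namely its first step with $\tau_jz\le1$. By (3.8), $P_n(\lambda)\ge g\sigma\bar\tau m$.

Suppose next that $\bar\tau z>2^\ell$, so that $\bar\tau\lambda\ge2^{\ell-1}$. Each sweep lasts at most $2\bar\tau\le1/a$, and $\ell_k\le k$. By (3.5), every step of a sweep $k\le\ell/8$ satisfies

$$\tau_j\lambda d_{j+1}\ge d\,2^{\ell-1-k}e^{-2k}\ge d\,2^{\ell/2-1}\ge2^{\ell/4}.$$

There are at least $c\ell^{1+b}$ such steps. Hence

$$Q_n(\lambda)\ge c\ell^{2+b}\ge cm^{b(2+b)}=cm .$$

(ii) Put $\alpha=1/\sqrt2$ and suppose that $\operatorname{err}_j<\exp(-35Nj^\alpha)$ for all large $j$. By (3.2), there is a number $C_0$, depending on the trajectory, with $2\bar\tau|D_j|\le C_0e^{-j^\alpha}$ for all $j$. Let $y=n^{1-\alpha}$. For large $n$,

$$R_n(2e^{2y})\le\sum_{j\ge1}\log\big(1+C_0e^{2y-j^\alpha}\big)\le(3y)^{1+1/\alpha}+O(1).$$

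Indeed, at most $(3y)^{1/\alpha}$ terms have $j^\alpha\le3y$, and each of these is at most $3y$. The other terms sum to at most $C_0\sum_je^{-j^\alpha/3}$.

Since $(1-\alpha)(1+1/\alpha)=\alpha$, we have $y^{1+1/\alpha}=n^\alpha$. Apply (4.2) with $\theta=\frac12$, $\Lambda_1=e^y$ and $\Lambda_2=e^{2y}$, so that $L=y+o(1)$. We obtain

$$-\log\operatorname{err}_n\le\big(2\pi^2N+3^{1+\sqrt2}+o(1)\big)n^\alpha .$$

This is a contradiction, because $2\pi^2+3^{1+\sqrt2}<35$. ∎

### 4.4. Steps chosen for a given tolerance

The proof of Theorem 4.4(ii) shows that early accuracy removes the smoothing needed later. If the tolerance $\epsilon$ is known, the smoothing can be done first. Fix $\theta>0$ and put

$$A=\log\frac1\epsilon,\qquad r=(\log A)^{1/4},\qquad n_1=\lceil rA\rceil,\qquad h=\frac{\pi^2}{2(1+\theta)A}.$$

**Algorithm 1 (steps for tolerance $\epsilon$).**

1. Take $n_1$ steps of (3.1) of size $\bar\tau/n_1$.
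2. Take $\lceil r^3A\rceil$ steps of size $\bar\tau$.
3. Take one step of size $2e^{-kh}$ for each integer $k$ with $r\le e^{kh}\le rn_1$.

For small $\epsilon$, all these steps are at most $\bar\tau$. They use no spectral information other than $\bar\tau$.

For the matching lower bound, we call $U_0$ *fully rough* if, for some $p>0$ and $\Lambda_0\ge1$,

$$\langle U_0,\mathbf 1_B(H)U_0\rangle\ge\Big(\int_B\lambda^{-p}\,d\lambda\Big)I_N\qquad\text{for all Borel sets }B\subset[\Lambda_0,\infty). \tag{4.6}$$

**Theorem 4.5.** *The following statements hold as $\epsilon\to0$.*

(i) *Algorithm 1 takes $n=(1+\theta+o(1))\frac2{\pi^2}A\log A$ steps. It gives $\operatorname{err}_n\le\epsilon$ for every $U_0\in\mathcal S_d$, once $\epsilon$ is below a mesh-independent threshold that depends also on $\theta$.*

(ii) *If $U_0\in\mathcal S$ is fully rough, then $\operatorname{err}_n\le\epsilon$ implies $n\ge(\frac2{\pi^2}-o(1))A\log A$, whatever the steps.*

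(iii) *If $U_0\in\mathcal S$ is $\rho$-rough with $\rho>1$, the bound in (ii) holds with the additional factor $(1-1/\rho)/N$.*

*Proof.* (i) Stages 1 and 2 take $O(A\log^{3/4}A)$ steps, and stage 3 takes $h^{-1}\log n_1+O(1)$ steps. This gives the count. For large $A$, stage 2 ensures that $\sigma t_n\ge2A$. We estimate the supremum in (3.9) on three ranges.

*The range $\lambda\ge n_1$.* Stage 1 lasts $\bar\tau$, so $d_{j+1}\ge d/e$ throughout it. Thus $Q_n(\lambda)\ge n_1\log(1+\bar\tau d/e)\ge2A$.

*The range $\mu\le\lambda\le r^2$.* By (3.8), each step of stage 2 contributes at least $c/r^2$ to $P_n(\lambda)$. Thus $P_n(\lambda)\ge crA\ge2A$.

*The range $r^2\le\lambda\le n_1$.* In stage 3 we have $|D_j|\le e^{-2A}$ and $\tau_j\le2/r$. Lemma 3.2 and $M_j\le0$ give

$$\Big(1-e^{-2A}-\frac a{2r}\Big)\lambda I_N\le\lambda G_j-M_j\le\Big(1+\frac a{r^2}\Big)\lambda I_N .$$

So, for the step with index $k$, the logarithms of the eigenvalues of $K_j(\lambda)$ lie within $\eta$ of $\log\lambda-kh$, where $\eta=O(1/r)$. The points $kh$ form a grid of spacing $h$ on an interval containing $[\log\lambda-\log r,\ \log\lambda+\log r]$. Compare the sum with an integral on each side of $\log\lambda$. By (3.7),

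$$P_n(\lambda)\ge\sum_k\psi\big(|\log\lambda-kh|+\eta\big)\ge\frac2h\int_{h+\eta}^{\log r}\psi(s)\,ds=(1+\theta-o(1))A .$$

Thus (3.9) gives $\operatorname{err}_n\le C(e^{-2A}+e^{-(1+\theta-o(1))A})\le\epsilon$.

(ii) Let $\Lambda_2=A/\log A$. The last bound in (3.5) shows that, for any steps,

$$R_n(2\Lambda_2)\le\Lambda_2/\sigma=o(A). \tag{4.7}$$

Let $J$ be the image of $[\Lambda_0,\Lambda_2]$ under $s=\log(\lambda+a)$. Its length is $L=(1+o(1))\log A$. By (3.6), (4.6) and the arithmetic–geometric mean inequality,

$$\operatorname{err}_n^2\ge a\int_{\Lambda_0}^{\Lambda_2}\lambda^{-p}\operatorname{tr}(T_n^\top T_n)\,d\lambda\ge aA^{-p}\int_J|\det T_n|^{2/N}\,ds .$$

By (3.7), the mean of $2\Psi_n/N$ over $J$ is at most $\pi^2n/L$. Then (3.10), (4.7) and Jensen's inequality give

$$\operatorname{err}_n^2\ge\exp\big(-\pi^2n/L-o(A)\big).$$

Hence $\operatorname{err}_n\le\epsilon$ implies $2A\le\pi^2n/L+o(A)$, as claimed.

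(iii) We may assume that $n\le A\log A$. Take any $0<\theta'<1-1/\rho$. Apply (4.2) with the parameter $\theta'$, $\Lambda_1=A^{1/\rho+\theta'}$ and $\Lambda_2=A/\log A$. Its hypothesis holds for large $A$, and $L=(1-1/\rho-\theta'+o(1))\log A$. Use (4.7) and let $\theta'\to0$. ∎

**Remark 4.6.** The lower bounds also limit what can be proved uniformly for matrices. Fix $H$, $U_0$ and the steps. On the set $\{\lambda\ge\mu\}$, approximate $\lambda(\xi)$ from below by functions with finitely many values in $[\mu,\infty)$. Both (2.1) and $U_0\in\mathcal S$ persist. Each approximation is a matrix problem, because $U_0$ lies in a finite-dimensional invariant subspace.

The matrices $G_j,M_j,D_j$ of these problems are bounded, so they converge along a diagonal subsequence. By (3.6) and dominated convergence, the limit is a trajectory for $H$, and the errors converge. Thus an error bound that holds for all matrices with the given parameters also holds for a trajectory of $H$.

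### 4.5. Renewing the orthogonality error

The factor $\log A$ in Theorem 4.5 comes from the finite sum in (3.5). It disappears if the iterates are kept away from the Stiefel manifold until the subspace has converged.

**Proposition 4.7.** *There are mesh-independent numbers $n_0$ and $\vartheta\in(0,1)$ with the following property. Start from $U_0\in\mathcal S_d$ and use the step $\bar\tau$. Take $n_0$ steps, then $m$ steps each preceded by $U\leftarrow\vartheta U$, and then $m$ further steps. The final error is at most $Ce^{-cm}$.*

*Proof.* Let $\mathcal B_\delta$ be the set of $U$ with $0\le D(U)\le\delta I_N$ and $\|U^\perp\|_1\le\delta$. By (3.2), we can fix $\delta>0$ with $\mathcal B_{2\delta}\subset\mathcal S$ and $2a\delta\le g\sigma$. By (4.3), we can fix $n_0$ with $U_{n_0}\in\mathcal B_\delta$. Put $\vartheta^2=1-2\sigma\bar\tau\delta$.

If $U\in\mathcal B_\delta$, then

$$2\sigma\bar\tau\delta I_N\le D(\vartheta U)\le(1+2\sigma\bar\tau)\delta I_N .$$

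By (3.4), the orthogonality error after the next step lies between $\sigma\bar\tau\delta I_N$ and $\delta I_N$.

Consider the factor of this step in (3.6). For $\mu\le\lambda\le a$, (3.8) bounds its norm by $e^{-2g\sigma\bar\tau+2a\bar\tau\delta}\le e^{-g\sigma\bar\tau}$. For $\lambda\ge a$, its norm is at most $(1+a\sigma\bar\tau^2\delta)^{-1}$. So each rescaled step preserves $\mathcal B_\delta$ and contracts $\|U^\perp\|_1$ by a fixed factor.

In the last $m$ steps, the same estimates show that $\|U^\perp\|_1$ does not increase, while $|D(U)|$ contracts by (3.4). The claim follows from (3.2). ∎

## 5. Examples

We check the hypotheses for the three operators used in [12], before discretization and with the same values of $N$. No numerical computations are reported.

**Example 1 (Laplacian).** Let $H=-\frac12\Delta-7$ on $(0,\pi)^3$ with Dirichlet conditions, and let $N=11$. Then $\lambda_1=-\frac{11}2$, $\lambda_{11}=-1$ and $\lambda_{12}=0$, so $\bar\tau=\frac1{11}$ is allowed. Consecutive eigenvalues near $\lambda$ differ by $O(\lambda^{1/2})$. Hence $U_0$ is $\frac13$-rough whenever the norms of its Fourier coefficient rows are eventually bounded below by a negative power of the eigenvalue. For such data, the lower bounds of Theorems 4.2–4.4 apply.

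**Example 2 (harmonic oscillator).** Let $H=-\frac12\Delta+\frac12|x|^2-\frac92$ on $\mathbb R^3$, and let $N=10$. Then $\lambda_1=-3$, $\lambda_{10}=-1$ and $\lambda_{11}=0$, so $\bar\tau=\frac16$ is allowed. The distinct eigenvalues have unit spacing, and the conclusions of Example 1 hold for Hermite coefficients.

**Example 3 (hydrogen atom).** Let $H=-\frac12\Delta-|x|^{-1}$ on $\mathbb R^3$, and let $N=5$. No shift is needed: $\lambda_1=-\frac12$, $\lambda_5=-\frac18$ and $\mu=-\frac1{18}$. The step $\bar\tau=1$ is allowed. With this constant step, the worst-case error from data with $D_0>0$ is

$$\exp\Big(-(1+o(1))\frac{\log^2n}{2\log2}\Big).$$

On its positive spectral subspace, $H$ is unitarily equivalent to multiplication by $\lambda$ on $L^2((0,\infty);\ell^2)$. Add to each column of $\vartheta V_*$ a small multiple of $\lambda^{-2}\mathbf 1_{\{\lambda\ge1\}}$, using a different coordinate of $\ell^2$ for each column. For $\vartheta<1$ close to $1$, this gives fully rough data in $\mathcal S_d$ for some $d>0$. All the lower bounds of Section 4, including the constant $2/\pi^2$, therefore hold for this single operator.

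In Examples 1 and 2 the spectrum is too sparse for Theorem 4.5(ii) and (iii). We do not exclude that steps fitted to their individual eigenvalues do better than Algorithm 1.

## 6. Concluding remarks

For the scheme of Wang and Zhou, the orthogonality error is what makes a mesh-independent rate possible. The amount of smoothing it can supply determines the best rate for a constant step, for a single infinite step sequence, and for a prescribed tolerance. The results suggest shortening the initial columns instead of normalizing them, and taking some small steps first.

The rates are asymptotic, and they concern exact solutions of the implicit equations (3.1) with data in $\mathcal S$. They do not cover the practical variant in [12], which replaces the implicit solves by a few fixed-point updates. It remains open how accurately the solves must be carried out to retain the rates. We also do not know which value in (4.4) is typical when $\lambda_1<\lambda_N$.

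## Appendix A. Proofs of auxiliary results

**Proof of Lemma 3.1.** Let $1\le m\le N$ and $Y\in X_1^m$ with $\langle Y,Y\rangle\le I_m$. The numbers $p_k=|\langle v_k,Y\rangle|^2$ lie in $[0,1]$, and $\|Y\|^2\le m$. Since $\lambda_m<0$,

$$\operatorname{tr}\langle Y,HY\rangle\ge\sum_{k\le m}(\lambda_k-\lambda_m)p_k+\lambda_m\|Y\|^2\ge\lambda_1+\dots+\lambda_m .$$

The case $m=N$ gives $E(U)\ge E(V_*)$.

For a unit vector $x\in\mathbb R^N$, apply the case $m=N-1$ to $U$ multiplied by an orthonormal basis of $x^\perp$. This gives

$$x^\top\langle U,HU\rangle x\le2E(U)-(\lambda_1+\dots+\lambda_{N-1}),$$

which is trivial for $N=1$. Hence (3.3) holds for $U\in\mathcal S$. The inequalities $-a\langle U,U\rangle\le\langle U,HU\rangle\le-\sigma I_N$ then give $\langle U,U\rangle\ge gI_N$ and $\|U\|_1^2\le2Na$.

For any orthogonal $O$ we have $\|U^\perp\|_1\le\|U-V_*O\|_1$ and $|D(U)|\le2\|U-V_*O\|$. This proves the first inequality in (3.2). For the second, write $U=V_*B+U^\perp$ and take a polar decomposition $B=O(B^\top B)^{1/2}$. Then

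$$|B-O|\le|I_N-B^\top B|\le|D(U)|+\|U^\perp\|^2\le|D(U)|+\sqrt{N/a}\,\|U^\perp\|_1 .$$

Since $\|V_*(B-O)\|_1\le\sqrt{2Na}\,|B-O|$, the claim follows. ∎

**Proof of Lemma 3.2.** We drop the indices and write $Y$ for $U_{n+1}$.

*Estimates for the predictor.* Conservation of the Gram matrix and the energy identity below follow [4, 12]. Let $Z=\hat U-U$. The matrix $\langle W,Z\rangle=-\tau(MG-GM)$ is skew-symmetric. Therefore

$$\langle\hat U,\hat U\rangle=\langle U,U\rangle=G+\tfrac14\langle Z,Z\rangle, \tag{A.1}$$

and in particular $G\le I_N$.

The equation shows that $HWG\in X^N$. Since $W=WGG^\dagger$, where $G^\dagger$ is the pseudoinverse, also $HW\in X^N$. So $\mathcal A=HW\langle W,\cdot\rangle-W\langle HW,\cdot\rangle$ is a finite-rank operator on $X$, and $Z=-\tau\mathcal AW$. As $E$ is quadratic,

$$\Delta:=E(U)-E(\hat U)=\tau\operatorname{tr}\big(\langle HW,HW\rangle G-M^2\big)=\tfrac\tau2\|\mathcal A\|_{\rm HS}^2\ge\tfrac1{2\tau}\|Z\|^2 .$$

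Using $E(Z)\ge-\frac a2\|Z\|^2\ge-a\tau\Delta$, we obtain

$$E(W)=\tfrac12\big(E(U)+E(\hat U)\big)-\tfrac14E(Z)\le E(U)-\tfrac12\Delta+\tfrac14a\tau\Delta\le E(U).$$

Thus $\hat U,W\in\mathcal S$. Moreover, $2\Delta\le2E(U)-2E(V_*)\le a$, so $\|Z\|^2\le a\tau$. Now (A.1) gives the stated lower bound for $G$.

*Existence of the predictor.* Let $\Omega$ be the open set of pairs of symmetric matrices with $0<G<2I_N$ and $-2aI_N<M<0$. For $(G,M)\in\overline\Omega$ and $0\le t\le\tau$, define

$$W=U\big(I_N+\tfrac t2(\lambda G-M)\big)^{-1},\qquad F_t(G,M)=\big(\langle W,W\rangle,\langle W,HW\rangle\big).$$

Since $|W|\le2|U|$ pointwise, $F$ is jointly continuous by dominated convergence. A fixed point of $F_t$ gives a predictor $\hat U=2W-U$ with step $t$. Its midpoint lies in $\mathcal S$, so by Lemma 3.1 the fixed point is not on $\partial\Omega$. The map $F_0$ is constant, with value in $\Omega$. By homotopy invariance of the Brouwer degree, $F_\tau$ has a fixed point.

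*The corrector.* For $0\le D\le I_N$, put $Y_D=\hat U(I_N+\tau\lambda D)^{-1}$, so that $|Y_D|\le2|\hat U|$. Send $D$ to the positive part of the symmetric matrix $I_N-\langle Y_D,Y_D\rangle$. This is a continuous map of $\{0\le D\le I_N\}$ into itself, so it has a fixed point $D$.

Suppose that $I_N-\langle Y_D,Y_D\rangle$ had a negative eigenvalue with unit eigenvector $x$. Then $Dx=0$, so $Y_Dx=\hat Ux$. This would give $1<\|Y_Dx\|=\|\hat Ux\|\le1$. Hence $D=D(Y_D)\ge0$, and $Y_D$ solves the corrector equation.

For any solution $Y$ with $D(Y)\ge0$, we have $|Y|\le|\hat U|$ where $\lambda\ge0$ and $|Y|\ge|\hat U|$ where $\lambda<0$. Thus $E(Y)\le E(\hat U)$ and $Y\in\mathcal S$.

*Uniqueness.* Let $\tau<g/(32N^2a)$. Consider two predictors with midpoints $W,W'$, and put $x=|G-G'|$ and $y=|M-M'|$. From $W-W'=W'(K'-K)(I_N+K)^{-1}$, $G\ge gI_N$ and $M\le0$, we get

$$|W-W'|\le|W'|\big(\min\{\tau|\lambda|,1/g\}\,x+\tau y\big).$$

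Elements $V$ of $\mathcal S$ satisfy $\int|V|^2\le N$ and $\int|\lambda||V|^2\le2Na$. Multiply the last display by $|W|+|W'|$, and then by $|\lambda|(|W|+|W'|)$, and integrate. This gives

$$x\le4Na\tau x+2N\tau y,\qquad y\le4Nax/g+4Na\tau y .$$

Hence $y\le8Nax/g$ and $x\le4N\tau y\le32N^2a\tau x/g$. So $x=y=0$ and $W=W'$.

For two correctors, $|Y-Y'|\le2\tau|\lambda||Y'||D-D'|$. The same integration gives $|D-D'|\le8Na\tau|D-D'|$, so $Y=Y'$. ∎

**Proof of Lemma 4.1.** (i) For $\lambda\in[n,2n]$, the eigenvalues of $K_j(\lambda)$ are at least $g\bar\tau n/2$. The smallest singular value of $\Gamma_j(\lambda)$ is therefore at least $1-4/(g\bar\tau n)$. For large $n$, it follows that $|xT_n(\lambda)|\ge ce^{-R_n(2n)}|x|$. Apply (4.1) at $\lambda=n$.

(ii) Put $\ell=\Lambda_1^{-\rho}$ and $J=[\log(\Lambda_1+a),\log(\Lambda_2+a)]$. Let $J'$ be the set of $s\in J$ with $|s-s_i|\ge\ell/\theta$ for all $i$. Its measure is at least

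$$L-2Nn\ell/\theta\ge(1-\theta)L .$$

For $s\in J'$ and $s'\in[s,s+\ell]$ we have $|s'-s_i|\ge(1-\theta)|s-s_i|$. Hence

$$\sup_{[s,s+\ell]}\Psi_n\le\sum_{i=1}^{Nn}\psi\big((1-\theta)(s-s_i)\big).$$

By (3.7), the right-hand side has integral $\pi^2Nn/(2(1-\theta))$ over $\mathbb R$. So it is at most $\pi^2Nn/(2(1-\theta)^2L)$ at some $s\in J'$.

Let $\lambda=e^s-a\in[\Lambda_1,\Lambda_2]$. The window $[\lambda,\lambda+\lambda^{1-\rho}]$ lies in $(0,2\Lambda_2]$, and its image under $\log(\cdot+a)$ lies in $[s,s+\ell]$. Applying (3.10) and (4.1) on this window proves (4.2). ∎
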